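\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\setY}{\mathsf{Y}}
\newcommand{\setZ}{\mathsf{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Safety of particle filters with a fixed seed: Sharp bounds on the worst-case error over the observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once its random numbers are fixed, a particle filter (PF) is a deterministic function of the observations. Existing safety guarantees bound the probability that a PF fails on a given observation sequence. We ask for how long it is accurate on all observation sequences at once, and answer this question for a scalar linear Gaussian model with observations in $[-\epsilon,\epsilon]$. The answer depends on whether the $N$ particles are sorted before multinomial resampling, although sorting has no effect on the distribution of the output for any given sequence. With sorting, the worst Kolmogorov error over $T$ time steps is of order $\min\{1,\sqrt{\log(T)/N}\}$. Without sorting, we prove matching upper and lower bounds showing that it is of order
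\[
\min\bigg\{1,\sqrt{\frac{T\log(1+\epsilon N^{3/2})+\log T}{N}}\bigg\}.
\]
Thus, for any fixed $\epsilon>0$ and most seeds, the sorted PF is safe for a time exponential in $N$, while some input makes the unsorted PF fail after a time of order $N/\log N$. We also show that the sorted PF is safe for all bounded inputs over an infinite horizon, with error of order $N^{-1/2}$, if it reuses the same random numbers at every time step.
\end{abstract}

\section{Introduction}

\subsection{Context}

A particle filter (PF) with $N$ particles turns a sequence of observations $y=(y_t)_{t\geq1}$ and a stream of random numbers into estimates $\hat\eta^N_{t,y}$ of the filtering distributions $\hat\eta_{t,y}$ of a state-space model. When a single bad estimate can be costly, the quantity to control is the largest error made during the life of the system.

\citet{gerber2025} studied this quantity for a scalar linear Gaussian model with $y_t=0$ for all $t$, measuring errors in the Kolmogorov distance $\|\cdot\|$. He showed that a PF makes large errors infinitely often, and that sequential quasi-Monte Carlo \citep{gerberchopin} with enough particles does not. He also showed that a PF satisfies
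\begin{equation}\label{eq:known}
\P\Big(\sup_{t\leq T}\|\hat\eta^N_{t,y}-\hat\eta_{t,y}\|>\kappa\Big)\leq q
\end{equation}
as soon as $N$ is of order $\kappa^{-2}\{1+\log(1+\kappa^{-1})\}^2\{1+\log(T/q)\}$. \citet{dmg2026} have extended this guarantee to a large class of models and observation sequences. An earlier bound, under strong assumptions, is in \citet[Corollary 14.5.7]{delmoral2013}.

In \eqref{eq:known} the observations come first and the random numbers second, so that the exceptional event may depend on $y$. In a system whose seed is fixed, for instance to make its behaviour reproducible, the order is reversed. One would then like to know that the seed is good for \emph{every} admissible input, that is, to move a supremum over $y$ inside the probability in \eqref{eq:known}. For sequential quasi-Monte Carlo, the bound of \citet{gerber2025} on the error made at each step only involves the discrepancy of the point sets, and so does not depend on $y$. For PFs the question does not seem to have been considered.

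\subsection{Contributions of the paper}

We keep the model of \citet{gerber2025}, let each observation range over $[-\epsilon,\epsilon]$, and determine the order of the worst-case error
\begin{equation}\label{eq:E}
\Err_{N,T,\epsilon}=\sup_{y\in\setY_\epsilon}\,\sup_{t\leq T}\|\hat\eta^N_{t,y}-\hat\eta_{t,y}\|,\qquad \setY_\epsilon=[-\epsilon,\epsilon]^{\mathbb N},\quad \epsilon\in[0,1].
\end{equation}
This error depends on how the random numbers are converted into particles. Multinomial resampling cuts $(0,1)$ into intervals whose lengths are the weights, and throws $N$ uniform points on them. In the \emph{unsorted} PF, which is the original algorithm of \citet{gordon}, the intervals are arranged in the order of the labels of the particles. In the \emph{sorted} PF, which is Algorithm 1 in \citet{gerber2025}, they are arranged in the order of their positions. For each $y$ the outputs of the two algorithms have the same distribution, so no bound of the form \eqref{eq:known} can tell them apart.

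We first show that, for the sorted PF, the supremum over $y$ costs only a constant factor: with probability at least $1-q$ we have $\Err_{N,T,1}\leq\kappa$ whenever $N\geq C\kappa^{-2}\{1+\log(T/q)\}$ (Theorem \ref{thm:sorted}). Even for a single sequence $y$ this removes, for our model, the factor $\{1+\log(1+\kappa^{-1})\}^2$ from the bounds of \citet{gerber2025} and \citet{dmg2026}. If the same random numbers are used at all time steps, the dependence on $T$ disappears as well.

Our main result, Theorem \ref{thm:unsorted}, is that for the unsorted PF the term $\log T$ must be replaced by
\[
T\log(1+\epsilon N^{3/2})+\log T.
\]
We prove an upper and a lower bound which match, up to constants, uniformly in $\epsilon\in[0,1]$. For a fixed $\epsilon>0$ and a small tolerance $\kappa$, the number of particles needed is therefore of order $T\log T$ instead of $\log T$. This remains true when $\epsilon$ is as small as $1/N$, in which case the exact filter hardly depends on $y$.

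It is well known that a PF run with fixed random numbers is discontinuous in the parameters of the model, and sorting is an established way of making two runs closer to each other \citep{malikpitt,jacob,deligiannidis}. These works aim at smooth or correlated likelihood estimates, and do not consider the worst case over the inputs. In reinforcement learning, \citet{ngjordan} observed that uniform convergence under fixed random numbers depends on how a simulator is written as a function of these numbers. Inputs chosen with knowledge of an algorithm's randomness have also been studied for streaming algorithms \citep{ajtai}. We know of no earlier analysis of \eqref{eq:E}.

\subsection{Notation and organization of the paper}

The letter $C$ denotes a constant in $[1,\infty)$ which depends only on the parameters of the model and may change at each occurrence. Constants with a subscript are of the same kind but keep their value. All $\sigma$-algebras are completed, so that suprema such as \eqref{eq:E} are measurable. We write $\lambda$ for the Lebesgue measure on $(0,1)$, $F_\pi$ for the distribution function of a probability measure $\pi$ on $\R$, and $\Phi$ for that of $\mathcal N(0,1)$. Thus $\|\pi-\pi'\|=\sup_a|F_\pi(a)-F_{\pi'}(a)|$. If $f:\R\to\R$ has total variation $V(f)<\infty$, writing $f$ as a difference of monotone functions gives
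\begin{equation}\label{eq:koksma}
|\pi(f)-\pi'(f)|\leq V(f)\|\pi-\pi'\|.
\end{equation}

The model and the algorithms are defined in Section \ref{sec:model}, and the results are stated in Section \ref{sec:main}. In Section \ref{sec:proofs} the two theorems are derived from a few lemmas, whose proofs are mostly deferred to Section \ref{sec:aux}.

\subsection{Reminder on some probabilistic inequalities}

We use the inequalities of Hoeffding, Azuma, Bernstein and McDiarmid in their usual form \citep[see][]{blm}, together with the following results, in which $C$ is universal.

If $\pi^N$ is the empirical measure of $N$ independent draws from a distribution $\pi$ on $\R$, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality states that $\P(\|\pi^N-\pi\|>r)\leq 2e^{-2Nr^2}$ \citep{massart}. If instead $\pi$ is a distribution on $\R^2$ and $x\geq1$ then, with probability at least $1-e^{-x}/2$,
\begin{equation}\label{eq:VC}
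|\pi^N(H)-\pi(H)|\leq C\sqrt{x/N}\quad\text{for all half-planes }H.
\end{equation}
This follows from the bound on the expected supremum over a Vapnik--Chervonenkis class \citep[Chapter 13]{blm} and McDiarmid's inequality.

If $Z$ is a sum of independent random variables bounded in absolute value by $b$, and $v=\Var(Z)$, the Berry--Esseen theorem bounds the Kolmogorov distance between the law of $Z$ and $\mathcal N(\E[Z],v)$ by $Cb/\sqrt v$. In particular,
\begin{equation}\label{eq:BE}
\P(|Z-a|\leq r)\leq C(r+b)/\sqrt v,\qquad\forall a\in\R,\quad\forall r\geq0.
\end{equation}

Finally, let $w_1,\dots,w_K\in\R^N$ satisfy $\|w_l\|_\infty\leq b$ for all $l$ and $\|w_l-w_{l'}\|_2\geq a$ for all $l\neq l'$, and let $e_1,\dots,e_N$ be independent uniform random signs. Talagrand's Sudakov minoration for Bernoulli processes \citep[see][Section 2]{bednorz} states that
\begin{equation}\label{eq:sudakov}
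\E\Big[\max_{l\leq K}\sum_{n=1}^Ne_nw_l^n\Big]\geq\frac1C\min\Big\{a\sqrt{\log K},\,\frac{a^2}{b}\Big\}.
\end{equation}

\section{Model and filtering algorithms}\label{sec:model}

\subsection{The model}

Fix $\rho\neq0$ and $\sigma,\sigma_1,c\in(0,\infty)$. The hidden state is a Markov chain with initial distribution $\eta_1=\mathcal N(0,\sigma_1^2)$ and transition kernel $M(x,\cdot)=\mathcal N(\rho x,\sigma^2)$, and it is observed with independent $\mathcal N(0,1/c)$ errors. We do not assume that $|\rho|<1$. Let
\[
G_z(x)=e^{-c(x-z)^2/2},\qquad G=G_0,\qquad\Psi_z(\pi)(\dd x)=\frac{G_z(x)\pi(\dd x)}{\pi(G_z)}.
\]
The predictive and filtering distributions associated with the observations $y$ are given by
\[
\eta_{1,y}=\eta_1,\qquad\hat\eta_{t,y}=\Psi_{y_t}(\eta_{t,y}),\qquad\eta_{t+1,y}=\hat\eta_{t,y}M.
\]
We record a standard property of the Kalman filter.

\begin{proposition}\label{prop:kalman}
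For all $\epsilon\in[0,1]$, $y\in\setY_\epsilon$ and $t\geq1$, the distributions $\eta_{t,y}$ and $\hat\eta_{t,y}$ are Gaussian, with means in $[-C\epsilon,C\epsilon]$ and variances in $[1/C,C]$.
\end{proposition}

We can therefore fix a constant $L$ such that $\hat\eta_{t,y}([-L,L])\geq3/4$ for all $t\geq 1$ and $y\in\setY_1$. Then, for any probability measure $\pi$,
\begin{equation}\label{eq:tight}
\|\pi-\hat\eta_{t,y}\|\leq1/8\implies\pi([-L,L])\geq1/2.
\end{equation}

\subsection{Sorted and unsorted particle filters}

For $x=(x^1,\dots,x^N)\in\R^N$ and $z\in[-1,1]$ let
\[
S_j(x,z)=\sum_{i=1}^jG_z(x^i),\qquad\Gamma_j(x,z)=\frac{S_j(x,z)}{S_N(x,z)},\qquad I_j(x,z)=\big(\Gamma_{j-1}(x,z),\Gamma_j(x,z)\big],
\]
with $\Gamma_0=0$, and let $R[x,z]:(0,1)\to\R$ be the function equal to $x^j$ on $I_j(x,z)$.

The two PFs are given in Algorithm \ref{algo}. At time $t$ they use a list $\mathcal U_t=(U_t^n,\xi_t^n)_{n=1}^N$ of independent random variables, with $U_t^n\sim\mathcal U(0,1)$ and $\xi_t^n\sim\mathcal N(0,1)$. The sequence $(\mathcal U_t)_{t\geq1}$, which we call the seed, is the same for all $y$. Except in Theorem \ref{thm:sorted}(ii) the lists $\mathcal U_t$ are independent, and we let $\F_t=\sigma(\mathcal U_1,\dots,\mathcal U_t)$.

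\begin{algorithm}[t]
\caption{Sorted and unsorted PFs (the index $n$ runs over $\{1,\dots,N\}$)}\label{algo}
\begin{algorithmic}[1]
\State set $X^n_{1,y}=F_{\eta_1}^{-1}(U_1^n)$
\For{$t\geq1$}
\State set $\eta^N_{t,y}=\frac1N\sum_{n=1}^N\delta_{X^n_{t,y}}$ and $\hat\eta^N_{t,y}=\Psi_{y_t}(\eta^N_{t,y})$
\State set $R_{t,y}=F^{-1}_{\hat\eta^N_{t,y}}$ (sorted PF) or $R_{t,y}=R[X_{t,y},y_t]$ (unsorted PF)
\State set $X^n_{t+1,y}=\rho R_{t,y}(U^n_{t+1})+\sigma\xi^n_{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

In both cases the image of $\lambda$ under $R_{t,y}$ is $\hat\eta^N_{t,y}$. Hence, for a fixed $y$ and given $\F_t$, the particles $X^n_{t+1,y}$ are independent with distribution $\hat\eta^N_{t,y}M$. Both algorithms are thus the bootstrap PF with multinomial resampling.

\section{Main results}\label{sec:main}

\subsection{Worst-case behaviour of the sorted particle filter}

\begin{theorem}\label{thm:sorted}
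Consider the sorted PF, and let $N\geq1$ and $q\in(0,1)$.
\begin{enumerate}
\item[(i)] For all $T\geq1$, with probability at least $1-q$,
\[
\Err_{N,T,1}\leq C\sqrt{\frac{1+\log(T/q)}{N}}.
\]
\item[(ii)] If instead $\mathcal U_t=\mathcal U_1$ for all $t\geq1$ then, with probability at least $1-q$,
\[
\sup_{T\geq1}\Err_{N,T,1}\leq C\sqrt{\frac{1+\log(1/q)}{N}}.
\]
\end{enumerate}
\end{theorem}

The rate in (i) cannot be improved, even for the single sequence $y=0$.

\begin{proposition}\label{prop:lower}
For both PFs,
\[
\lim_{\min(N,T)\to\infty}\P\bigg(\Err_{N,T,0}\geq\frac1C\min\Big\{1,\sqrt{\frac{\log T}{N}}\Big\}\bigg)=1.
\]
\end{proposition}

\subsubsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Let $\phi(x)=G(x)\,\sgn(x)$. If $y\in\setY_\epsilon$ and $y_t=0$ then $|\hat\eta^N_{t,y}(\sgn)|\geq|\eta^N_{t,y}(\phi)|$, because $G\leq1$, while $|\hat\eta_{t,y}(\sgn)|\leq C\epsilon$ by Proposition \ref{prop:kalman}. By \eqref{eq:koksma} we thus have
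\begin{equation}\label{eq:test}
2\|\hat\eta^N_{t,y}-\hat\eta_{t,y}\|\geq|\eta^N_{t,y}(\phi)|-C\epsilon.
\end{equation}

Now take $y=0$ and $\epsilon=0$, condition on $\F_{t-1}$ and suppose that the error at time $t-1$ is at most $1/8$. The variables $\phi(X^n_{t,y})$ are i.i.d.\ and bounded by one, and by \eqref{eq:tight} their variance is at least $1/C$. By the Berry--Esseen theorem there is a constant $n_1\in\mathbb N$ such that a sum of $n\geq n_1$ of them exceeds its mean by $\sqrt n/C$ with probability at least $1/4$. The same holds for deviations below the mean.

Let $\ell=\lfloor\min\{N/n_1,\log(T)/\log(16)\}\rfloor$, and split the particles into $\ell$ groups of size at least $\lfloor N/\ell\rfloor$. With probability at least $4^{-\ell}\geq T^{-1/2}$ all the groups deviate in the direction of the sign of the mean (upwards if the mean is zero), and then $|\eta^N_{t,y}(\phi)|\geq\sqrt{\ell/N}/C$. By \eqref{eq:test},
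\[
\P\Big(\Err_{N,T,0}<\min\big\{1/8,\sqrt{\ell/N}/C\big\}\Big)\leq(1-T^{-1/2})^{T-1},
\]
and the right-hand side tends to zero.
\end{proof}

\subsubsection{Some remarks}

Proposition \ref{prop:lower} is a version of Proposition 3 in \citet{gerber2025} with an explicit dependence on the size of the error. Lemma 2 of the same reference bounds the one-step error of the sorted algorithm by a multiple of the square root of the star discrepancy of its random numbers. Together with the perturbation bounds of \citet{dmg2026}, it leads to a weaker form of Theorem \ref{thm:sorted}, with rate $N^{-1/4}$ up to logarithms. What Theorem \ref{thm:sorted} adds is the Monte Carlo rate.

Part (ii) shows that low-discrepancy points are not needed for safety over an infinite horizon. One typical list of independent random numbers is good enough for all times and all inputs. The sorted PF fails infinitely often only because it keeps drawing new lists, and so eventually draws a bad one.

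\subsection{Worst-case behaviour of the unsorted particle filter}

The next theorem is the main result of this work.

\begin{theorem}\label{thm:unsorted}
Consider the unsorted PF and let $h_{N,\epsilon}=\log(1+\epsilon N^{3/2})$.
\begin{enumerate}
\item[(i)] For all $N,T\geq1$, $\epsilon\in[0,1]$ and $q\in(0,1)$, with probability at least $1-q$,
\[
\Err_{N,T,\epsilon}\leq C\sqrt{\frac{Th_{N,\epsilon}+1+\log(T/q)}{N}}.
\]
\item[(ii)] Conversely,
\[
\lim_{\min(N,T)\to\infty}\ \inf_{\epsilon\in[0,1]}\P\bigg(\Err_{N,T,\epsilon}\geq\frac1C\min\Big\{1,\sqrt{\frac{Th_{N,\epsilon}+\log T}{N}}\Big\}\bigg)=1.
\]
\end{enumerate}
\end{theorem}

To compare the two algorithms let $\tau_{N,\epsilon,\kappa}=\inf\{T\geq1:\Err_{N,T,\epsilon}>\kappa\}$ be the first time at which some input produces an error larger than $\kappa$.

\begin{corollary}\label{cor}
There is a $\kappa_0>0$, depending only on the model, such that for all fixed $\kappa\in(0,\kappa_0]$ and $\epsilon\in(0,1]$ the following bounds hold with probability tending to one as $N\to\infty$:
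\begin{align*}
e^{\kappa^2N/C}\leq\tau_{N,\epsilon,\kappa}&\leq e^{C\kappa^2N}&&\text{for the sorted PF,}\\
\frac{\kappa^2N}{C\log N}\leq\tau_{N,\epsilon,\kappa}&\leq\frac{C\kappa^2N}{\log N}&&\text{for the unsorted PF.}
\end{align*}
\end{corollary}

\subsubsection{Some remarks}

The quantity $\epsilon N^{3/2}$ has the following informal meaning. Changing one observation by $\epsilon$ moves each of the $N$ thresholds $\Gamma_j$ by about $\epsilon N^{-1/2}$, so that about $\epsilon N^{3/2}$ uniform points select a different ancestor. Without sorting, the new ancestor is unrelated to the old one. A single such change shifts most thresholds at the next step by about the length of one interval, and one step later the two runs differ for a positive fraction of the particles. The number of well-separated runs available for a given seed therefore grows exponentially in $Th_{N,\epsilon}$. Each of them fails with a probability exponentially small in $N$, and a failure occurs when these two exponentials balance.

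The perturbations can be very small. If $\epsilon=N^{-\beta}$ and $\kappa\leq\kappa_0$ is fixed, Theorem \ref{thm:unsorted} shows that $\tau_{N,\epsilon,\kappa}$ is of order $N/\log N$ for $\beta<3/2$, and of order $N^{\beta-1/2}$ for $\beta\geq3/2$.

The bad inputs depend on future random numbers. Indeed, if each $y_t\in[-1,1]$ is $\F_t$-measurable, the particles at time $t+1$ are still conditionally i.i.d. The DKW inequality and Lemma \ref{lem:lip} below then give, for this input and both PFs, the bound of Theorem \ref{thm:sorted}(i). In particular, testing a seed of the unsorted PF on polynomially many such inputs, of polynomial length, is unlikely to reveal any failure.

Theorem \ref{thm:unsorted}(ii) is an existence result, and we do not claim that a bad input can be computed efficiently. Our constant $\kappa_0$ is small and not explicit. The proofs also use the independence of the variables $U_t^n$, and so do not cover stratified or systematic resampling.

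\section{Proof of Theorems \ref{thm:sorted} and \ref{thm:unsorted} and of Corollary \ref{cor}}\label{sec:proofs}

\subsection{Preliminary result: A Lipschitz perturbation bound}

The following lemma is Lemma 1 of \citet{gerber2025} for bounded observations and without the factor $\log(1+\Delta^{-1})$, which is also present in \citet[Theorem A]{dmg2026}.

\begin{lemma}\label{lem:lip}
There is a constant $C_0$ with the following property. Let $y\in\setY_1$, let $\mu_1,\dots,\mu_T$ be probability measures on $\R$, and set $\hat\mu_t=\Psi_{y_t}(\mu_t)$, $\nu_1=\eta_1$ and $\nu_{t+1}=\hat\mu_tM$. If $\|\mu_t-\nu_t\|\leq\Delta$ for all $t\leq T$ then
\[
\|\hat\mu_t-\hat\eta_{t,y}\|\leq C_0\Delta,\qquad\|\mu_t-\eta_{t,y}\|\leq C_0\Delta,\qquad\forall t\leq T.
\]
\end{lemma}
\begin{proof}
See Section \ref{sub:lip}.
\end{proof}

When $\mu_t=\eta^N_{t,y}$ we call $\|\mu_t-\nu_t\|$ the local error at time $t$.

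\subsection{Proof of Theorem \ref{thm:sorted}}

\subsubsection{Preliminary result: Monotone sets close to a half-plane}

Let $\pi$ be the distribution of $(U_1^1,\xi_1^1)$ and $\pi^N$ the empirical measure of $\mathcal U_1$. Let $\mathcal M$ be the class of the sets $\{(u,w):u\leq\psi(w)\}$ with $\psi:\R\to[0,1]$ monotone, and let $\mathcal H\subset\mathcal M$ be the subclass for which $\psi(w)=\Phi(a+bw)$ with $a,b\in\R$.

\begin{lemma}\label{lem:monotone}
Let $x\in[1,N]$ and $r=\sqrt{x/N}$. With probability at least $1-e^{-x}$,
\begin{equation}\label{eq:good}
|\pi^N(D)-\pi(D)|\leq C\Big(r+\sqrt{r\,\pi(D\triangle H)}\Big),\qquad\forall D\in\mathcal M,\quad\forall H\in\mathcal H.
\end{equation}
\end{lemma}
\begin{proof}
We use the classical bracketing of monotone sets by staircases. Let $m=\lceil\sqrt N\rceil$, so that $1/m\leq r$, and cut $\R$ into $m$ intervals of standard Gaussian measure $1/m$. A staircase is a set in $\mathcal M$ whose function $\psi$ is constant on each of these intervals and takes its values in $\{0,1/m,\dots,1\}$. There are at most $2\cdot4^m$ staircases. Rounding the infimum of $\psi$ down and its supremum up on each interval, we see that every $D\in\mathcal M$ satisfies $D^-\subset D\subset D^+$ for two staircases with $\pi(D^+\setminus D^-)\leq3/m$. It is therefore enough to prove \eqref{eq:good} for staircases.

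For each staircase $D$ choose $H_D\in\mathcal H$ with $\pi(D\triangle H_D)\leq r+\inf_{H\in\mathcal H}\pi(D\triangle H)$. Let $\ell=x+\log(8\cdot4^m)$, so that $\ell/N\leq Cr$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}/2$ all the staircases satisfy
\[
\big|(\pi^N-\pi)(D)-(\pi^N-\pi)(H_D)\big|\leq C\Big(\sqrt{\pi(D\triangle H_D)\,\ell/N}+\ell/N\Big).
\]
The sets in $\mathcal H$ are half-planes in the coordinates $(\Phi^{-1}(u),w)$, and \eqref{eq:VC} completes the proof.
\end{proof}

\subsubsection{Proof of the theorem}

\begin{proof}
Suppose that \eqref{eq:good} holds for each of the lists $\mathcal U_1,\dots,\mathcal U_T$. Let $y\in\setY_1$ be arbitrary and $e_y=\sup_{t\leq T}\|\hat\eta^N_{t,y}-\hat\eta_{t,y}\|$. For $2\leq t\leq T$ and $a\in\R$ let $D\in\mathcal M$ and $H\in\mathcal H$ be the sets defined by the functions
\[
w\mapsto F_{\hat\eta^N_{t-1,y}}\Big(\frac{a-\sigma w}{\rho}\Big)\qquad\text{and}\qquad w\mapsto F_{\hat\eta_{t-1,y}}\Big(\frac{a-\sigma w}{\rho}\Big),
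\]
respectively. Then $\pi(D\triangle H)\leq e_y$. Moreover, $D$ is the set where $\rho R_{t-1,y}(u)+\sigma w\leq a$ if $\rho>0$, and the set where $\rho R_{t-1,y}(u)+\sigma w\geq a$ if $\rho<0$. By \eqref{eq:good}, the local error at time $t$ is at most $C(r+\sqrt{re_y})$. The local error at time $1$ is at most $Cr$, as is seen by taking $\psi$ constant. Lemma \ref{lem:lip} gives $e_y\leq C(r+\sqrt{re_y})$, and hence $e_y\leq Cr$.

Part (i) follows by taking $x=1+\log(T/q)$ in Lemma \ref{lem:monotone} and a union bound over the $T$ lists. In part (ii) there is only one list, and we take $x=1+\log(1/q)$. In both cases there is nothing to prove if $x>N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unsorted}(i)}

From now on we consider the unsorted PF, and we write
\[
k=\epsilon N^{3/2},\qquad\bar k=\max(1,k),\qquad h=\log(1+k).
\]

\subsubsection{Preliminary results: Regular vectors}

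By Proposition \ref{prop:kalman} we can fix $g\in(0,1)$ such that $\eta_{t,y}(G_z)\geq2g$ and $MG_z(v)\geq4g$ for all $t\geq1$, $y\in\setY_1$, $|z|\leq1$ and $|v|\leq L$. We say that $x\in\R^N$ is \emph{regular} if $S_N(x,z)\geq gN$ for all $|z|\leq1$. Since $V(G_z)=2$, it follows from \eqref{eq:koksma} that
\begin{equation}\label{eq:reg}
\|\eta^N_{t,y}-\eta_{t,y}\|\leq g/2\implies X_{t,y}\text{ is regular.}
\end{equation}
Let $\bar x_z=\sum_ix^iG_z(x^i)/S_N(x,z)$. Differentiating gives
\begin{equation}\label{eq:deriv}
\partial_z\Gamma_j(x,z)=\frac{c\,B_j(x,z)}{S_N(x,z)},\qquad B_j(x,z)=\sum_{i=1}^jG_z(x^i)(x^i-\bar x_z).
\end{equation}
If $x$ is regular then $|\bar x_z|\leq C$, so that the summands of $B_j$ are bounded by $C$. In addition, for all $\delta\in(0,1]$,
\begin{equation}\label{eq:regprop}
\lambda(I_j(x,z))\leq\frac1{gN},\qquad|\partial_z\Gamma_j|+|\partial_z^2\Gamma_j|\leq C,\qquad\lambda\big(G(R[x,z])<\delta\big)\leq\frac{e^{c/2}\sqrt\delta}{g}.
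\end{equation}
The second bound holds because the first two derivatives of $G$ are bounded, and the third because $G_z\leq e^{c/2}\sqrt G$.

\subsubsection{Proof of the upper bound}

\begin{proof}
We first count the vectors that the algorithm can reach. The children of $x\in\R^N$ at time $t+1$ are the vectors
\[
\big(\rho R[x,z](U^n_{t+1})+\sigma\xi^n_{t+1}\big)_{n=1}^N,\qquad|z|\leq\epsilon.
\]
Let $\mathcal S_1$ consist of the initial vector if it is regular, and be empty otherwise. Let $\mathcal S_{t+1}$ be the set of the regular children at time $t+1$ of the elements of $\mathcal S_t$. Put
\[
\Lambda(x)=\sum_{j=1}^N\int_{-\epsilon}^\epsilon|\partial_z\Gamma_j(x,z)|\,\dd z,\qquad Z_t=\sum_{x\in\mathcal S_t}\big(1+2N\Lambda(x)\big).
\]
Let $n_x$ be the number of values of $z\in[-\epsilon,\epsilon]$ for which $\Gamma_j(x,z)=U^n_{t+1}$ for some $j$ and $n$. The child is constant in $z$ between two consecutive such values, so $x$ has at most $1+2n_x$ children. By Banach's indicatrix formula, the number of solutions of $\Gamma_j(x,z)=u$, integrated over $u$, is the total variation of $\Gamma_j(x,\cdot)$. Hence $\E[n_x]\leq N\Lambda(x)$ for each fixed $x$, and $\E|\mathcal S_{t+1}|\leq\E[Z_t]$.

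If $x$ is regular and its coordinates are permuted uniformly at random, then $B_j(x,z)$ becomes a sum of $j$ draws without replacement from a bounded population with mean zero. Its second moment is therefore at most $Cj$. By \eqref{eq:deriv}, the average of $\Lambda$ over the permutations of $x$ is at most $C\epsilon\sqrt N=Ck/N$. Now, permuting the $N$ pairs of the list $\mathcal U_t$ preserves the distribution of the seed, and applies the same permutation to the coordinates of all the elements of $\mathcal S_t$. Averaging over permutations gives $\E[Z_t]\leq(1+Ck)\E|\mathcal S_t|$, and thus
\begin{equation}\label{eq:count}
\E[Z_t]\leq(1+Ck)^t\leq e^{Cth}.
\end{equation}

Next, condition on $\F_t$ and fix $x\in\mathcal S_t$ and $r\in(0,1]$. Split $[-\epsilon,\epsilon]$ into at most $1+N\Lambda(x)$ closed intervals $J$ such that $\sum_j\int_J|\partial_z\Gamma_j(x,z)|\,\dd z\leq1/N$. Outside the set $\Sigma_J=\bigcup_j\Gamma_j(x,J)$, whose measure is at most $1/N$, the function $R[x,z]$ does not depend on $z\in J$. Hence the local error of the step from $x$ with observation $z\in J$ exceeds the local error at the left endpoint of $J$ by at most $(1+n_J)/N$, where $n_J=\#\{n:U^n_{t+1}\in\Sigma_J\}$. We have $\E[e^{n_J}\mid\F_t]\leq e^{e-1}$. Together with the DKW inequality at the left endpoint, this shows that the local error exceeds $r$ for some $z\in J$ with probability at most $Ce^{-Nr^2/C}$.

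We sum over $J$, $x$ and $t<T$, and use \eqref{eq:count} and the DKW inequality at time $1$. Outside an event of probability at most $CT\exp(CTh-Nr^2/C)$, the local error is at most $r$ at time $1$ and for every step from an element of $\mathcal S_t$ with $t<T$.

Suppose that this is the case and that $r\leq g/(2C_0)$, and let $y\in\setY_\epsilon$ and $t\leq T$. If $X_{s,y}\in\mathcal S_s$ for all $s<t$ then the local errors up to time $t$ are at most $r$, so $X_{t,y}\in\mathcal S_t$ by Lemma \ref{lem:lip} and \eqref{eq:reg}. By induction all the local errors up to time $T$ are at most $r$, and $\Err_{N,T,\epsilon}\leq C_0r$. To conclude, take $Nr^2$ to be a large constant multiple of $Th+1+\log(T/q)$. If this gives $r>g/(2C_0)$ the claim is trivial, since $\Err_{N,T,\epsilon}\leq1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unsorted}(ii)}

\subsubsection{Preliminary results: Separation and branching}

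By a \emph{map} we mean a measurable function $R:(0,1)\to\R$. The vector \emph{generated} by $R$ is $X=(\rho R(U^n)+\sigma\xi^n)_{n=1}^N$, where $(U^n,\xi^n)_{n=1}^N$ is distributed as $\mathcal U_1$. Several maps generate vectors \emph{jointly} when they use the same list $(U^n,\xi^n)_{n=1}^N$. In the lemmas below the initial maps are deterministic; they will be applied conditionally on the past.

A map $R$ is \emph{tight} if $\lambda(|R|\leq L)\geq1/2$. In that case $\E[G_z(X^n)]\geq2g$ for all $|z|\leq1$, and the DKW inequality and \eqref{eq:koksma} give
\begin{equation}\label{eq:tightreg}
\P(X\text{ is not regular})\leq2e^{-g^2N/2}.
\end{equation}
Two maps $R$ and $R'$ are \emph{$\delta$-separated} if
\[
\lambda\big(|R-R'|\geq\delta,\ G(R)\geq\delta,\ G(R')\geq\delta\big)\geq\delta.
\]
We also need the probability that a uniform point selects different labels in two runs, namely
\[
d(x,z;x',z')=1-\sum_{j=1}^N\lambda\big(I_j(x,z)\cap I_j(x',z')\big).
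\]

The first lemma says that different labels usually correspond to different positions.

\begin{lemma}\label{lem:labels}
There is a constant $C_1$ such that the following holds. Let $X$ and $X'$ be jointly generated by any two maps, and let $z,z'\in[-1,1]$ and $\delta\in(0,1]$. The probability that $X$ and $X'$ are regular, that $d(X,z;X',z')\geq C_1\sqrt\delta$, and that $R[X,z]$ and $R[X',z']$ are not $\delta$-separated is at most $e^{-\sqrt\delta N}$.
\end{lemma}

We set $\delta_0=(2C_1)^{-2}$ and say \emph{separated} for $\delta_0$-separated. The second lemma shows that a weak separation is amplified in one step, and that separation is then exponentially unlikely to be lost.

\begin{lemma}\label{lem:amplify}
There is a constant $\alpha\geq1$ such that the following holds. Let $\delta\in(0,\delta_0]$, let $X$ and $X'$ be jointly generated by two $\delta$-separated maps, and let $z,z'\in[-1,1]$ satisfy $|z-z'|\leq|\rho|\delta/2$. The probability that $X$ and $X'$ are regular and that $R[X,z]$ and $R[X',z']$ are not separated is at most $CN\exp(-\delta^\alpha N/C)$.
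\end{lemma}

The third lemma creates new runs by varying one observation over the grid $\setZ=\{0,\epsilon/N,2\epsilon/N,\dots,\epsilon\}$.

\begin{lemma}\label{lem:branch}
There is a constant $C_2$ such that the following holds for $N\geq C_2$ and $0<k\leq N^{1/4}$. Let $X$ be generated by a tight map. Using a new independent list, let the vectors $X_z$, $z\in\setZ$, be jointly generated by the maps $R[X,z]$. Then, with probability at least $\min(1,k)/C_2$, there is a set $\setZ'\subset\setZ$ of cardinality $m_k=\max\{2,\lceil\sqrt k/C_2\rceil\}$ such that
\[
d(X_z,0;X_{z'},0)\geq\frac1{C_2\bar k^2}\qquad\text{for all distinct }z,z'\in\setZ'.
\]
\end{lemma}

The last lemma shows that one of many separated runs must be inaccurate. Recall that $\phi=G\cdot\sgn$.

\begin{lemma}\label{lem:sudakov}
There is a constant $C_3$ such that, if $2\leq K\leq e^{N/C_3}$ and $X_1,\dots,X_K$ are jointly generated by pairwise separated maps, then
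\[
\P\bigg(\max_{l\leq K}\Big|\frac1N\sum_{n=1}^N\phi(X_l^n)\Big|\geq\frac1{C_3}\sqrt{\frac{\log K}{N}}\bigg)\geq1-K^{-1/C_3}.
\]
\end{lemma}

These four lemmas are proved in Sections \ref{sub:labels}--\ref{sub:sudakov}.

\subsubsection{Proof of the lower bound}

\begin{proof}
Throughout, $N$ and $T$ are large, and $\gamma\in(0,1/C_3]$ is a small constant which depends only on the model and is chosen below.

\emph{Step 1: reduction.} If $T>e^{\gamma N}$ or $Th\leq\log T$, the result follows from Proposition \ref{prop:lower}, since $\Err_{N,T,\epsilon}\geq\Err_{N,T,0}$. Otherwise $k\geq h>\log(T)/T\geq e^{-\gamma N}$. If $k>N^{1/(8\alpha)}$ we decrease $\epsilon$ until $k=N^{1/(8\alpha)}$. This does not increase $\Err_{N,T,\epsilon}$, and it divides $h$ by at most a constant because initially $k\leq N^{3/2}$. We can thus assume that
\begin{equation}\label{eq:regime}
T\leq e^{\gamma N},\qquad e^{-\gamma N}\leq k\leq N^{1/(8\alpha)},\qquad T\min(1,k)\geq\log T.
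\end{equation}
In particular $\epsilon\leq N^{-5/4}\leq|\rho|\delta_0/2$. Let $\tau=\tau_{N,\epsilon,1/8}$. On $\{\tau\leq T\}$ we have $\Err_{N,T,\epsilon}>1/8$, which is enough. By \eqref{eq:tight}, the map $R_{t,y}$ is tight for all $t<\tau$ and $y\in\setY_\epsilon$.

\emph{Step 2: a growing family of inputs.} Let $t_i=1+3i$, $i_T=\lfloor(T-2)/3\rfloor$ and $K_*=\lfloor e^{\gamma N}\rfloor$. We construct finite $\F_{t_i}$-measurable sets $\mathcal K_i\subset\setZ^{t_i}$ such that, whenever $\mathcal K_i$ is defined, $\tau>t_i$ and the maps $R_{t_i,y}$, $y\in\mathcal K_i$, are pairwise separated. If $\tau>1$ we start from $\mathcal K_0=\{0\}$.

Suppose that $\mathcal K_i$ is defined. If $i=i_T$ or $|\mathcal K_i|\geq K_*$, the construction is complete. Otherwise we perform stage $i$. The \emph{candidates} of $y\in\mathcal K_i$ are the $N+1$ sequences $(y,z,0,0)$ with $z\in\setZ$. The stage \emph{succeeds} if
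\begin{enumerate}
\item[(a)] $\tau>t_{i+1}$;
\item[(b)] the particle vectors of all the candidates are regular at times $t_i+1$, $t_i+2$ and $t_i+3$;
\item[(c)] at these three times, the maps of any two candidates of distinct elements of $\mathcal K_i$ are separated.
\end{enumerate}
We call $y\in\mathcal K_i$ \emph{fertile} if $m_k$ of its candidates have pairwise separated maps at time $t_{i+1}$, or if one of its candidates violates (b). If the stage does not succeed, the construction is abandoned. If it succeeds, we form $\mathcal K_{i+1}$ by keeping $m_k$ candidates with pairwise separated maps for each fertile $y$, and one candidate for each other $y$, according to some fixed rule. This set has the required properties.

\emph{Step 3: conditions (b) and (c) are rarely violated.} If (a) holds and the stage does not succeed then, at one of the three times, either a tight map generates a vector which is not regular, or two separated maps generate regular vectors whose maps are not separated. By \eqref{eq:tightreg} and Lemma \ref{lem:amplify} with $\delta=\delta_0$, the conditional probability of this event given $\F_{t_i}$ is at most
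\[
CK_*^2N^3e^{-N/C}\leq e^{-2\gamma N},
\]
provided that $\gamma$ is small enough. There are fewer than $e^{\gamma N}$ stages. Hence, with probability at least $1-e^{-\gamma N}$, either $\tau\leq T$ or the construction is completed.

\emph{Step 4: the family grows exponentially.} Condition on $\F_{t_i}$, suppose that stage $i$ is performed, and fix $y\in\mathcal K_i$. Let $\delta=\min\{\delta_0,(C_1C_2\bar k^2)^{-2}\}$. We apply Lemma \ref{lem:branch} to the times $t_i+1$ and $t_i+2$. To each pair of candidates of $y$ we apply Lemma \ref{lem:labels} at time $t_i+2$ and Lemma \ref{lem:amplify} at time $t_i+3$, with this value of $\delta$.

Suppose that the event of Lemma \ref{lem:branch} occurs, that none of the exceptional events of the other two lemmas occurs, and that no candidate of $y$ violates (b). Then the maps of the candidates indexed by $\setZ'$ are pairwise $\delta$-separated at time $t_i+2$, and pairwise separated at time $t_i+3$. Therefore
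\[
\P(y\text{ is fertile}\mid\F_{t_i})\geq\frac{\min(1,k)}{C_2}-CN^3e^{-\delta^\alpha N/C}\geq p:=\frac{\min(1,k)}{2C_2}.
\]
The last inequality follows from \eqref{eq:regime}. Indeed, if $k\geq1$ then $\delta^\alpha N\geq\sqrt N/C$. If $k<1$ then $\delta$ is a constant, and it suffices that $\gamma$ be small enough. This is the last constraint on $\gamma$.

Let $f_i$ be the fraction of fertile elements of $\mathcal K_i$ if stage $i$ is performed, and $f_i=1$ otherwise. Then $f_i\in[0,1]$ is $\F_{t_{i+1}}$-measurable and $\E[f_i\mid\F_{t_i}]\geq p$, so that $\E[e^{-f_i}\mid\F_{t_i}]\leq1-(1-e^{-1})p\leq e^{-p/2}$. By Markov's inequality,
\[
\P\Big(\sum_{i<i_T}f_i\leq p\,i_T/4\Big)\leq e^{-p\,i_T/4},
\]
which tends to zero by \eqref{eq:regime}. When stage $i$ succeeds, the concavity of the logarithm gives
\[
\log|\mathcal K_{i+1}|-\log|\mathcal K_i|=\log\big(1+(m_k-1)f_i\big)\geq f_i\log m_k.
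\]
Moreover $p\log m_k\geq h/C$, as is seen by considering the cases $k\leq1$ and $k>1$. Consequently, with probability tending to one, either $\tau\leq T$ or the construction is completed, at a stopping time $t_*\leq T-1$, with a set $\mathcal K$ such that $K:=\min(|\mathcal K|,K_*)$ satisfies
\[
\log K\geq\min(N,Th)/C.
\]

\emph{Step 5: conclusion.} In the second case take $K$ elements of $\mathcal K$, extend them by zeros, and apply Lemma \ref{lem:sudakov} at time $t_*+1$ conditionally on $\F_{t_*}$. By \eqref{eq:test}, with conditional probability at least $1-K^{-1/C_3}$,
\[
2\Err_{N,T,\epsilon}\geq\frac1{C_3}\sqrt{\frac{\log K}{N}}-CN^{-5/4}\geq\frac1C\min\Big\{1,\sqrt{\frac{Th}{N}}\Big\}.
\]
By \eqref{eq:regime} we have $Th\geq\log(T)/2$, so $K\to\infty$ and the last bound has the required form. All the estimates are uniform in $\epsilon$, and the proof is complete.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

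\begin{proof}
Let $\kappa_0$ be strictly smaller than the constants $1/C$ of Proposition \ref{prop:lower} and Theorem \ref{thm:unsorted}(ii), and let $A$ be a large constant. For the sorted PF, apply Theorem \ref{thm:sorted}(i) with $T=\lceil e^{\kappa^2N/A}\rceil$ and $q=1/N$, and Proposition \ref{prop:lower} with $T=\lfloor e^{A\kappa^2N}\rfloor$. For the unsorted PF, note that $h_{N,\epsilon}/\log N\to3/2$. Apply Theorem \ref{thm:unsorted}(i) with $T=\lceil\kappa^2N/(A\log N)\rceil$ and $q=1/N$, and Theorem \ref{thm:unsorted}(ii) with $T=\lfloor A\kappa^2N/\log N\rfloor$.
\end{proof}

\section{Proof of Proposition \ref{prop:kalman} and of the remaining lemmas}\label{sec:aux}

\subsection{Proof of Proposition \ref{prop:kalman}}

\begin{proof}
The Kalman recursions give $\eta_{t,y}=\mathcal N(m_t,P_t)$ and $\hat\eta_{t,y}=\mathcal N(\hat m_t,P_t/(1+cP_t))$, where $m_1=0$, $P_1=\sigma_1^2$ and
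\[
\hat m_t=\frac{m_t+cP_ty_t}{1+cP_t},\qquad m_{t+1}=\rho\hat m_t,\qquad P_{t+1}=\sigma^2+\frac{\rho^2P_t}{1+cP_t}.
\]
The function which sends $P_t$ to $P_{t+1}$ is increasing, with values in $[\sigma^2,\sigma^2+\rho^2/c]$. Hence $P_t$ is monotone and converges to a fixed point $P>0$. The fixed point equation gives $\rho^2<1+cP$, so $|\rho|/(1+cP_t)$ has a limit smaller than one. The bound on the means follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lip}}\label{sub:lip}

\begin{proof}
Like \citet{gerber2025}, we use the telescoping decomposition of \citet[Chapter 7]{delmoral2004} and the Gaussian form of the semigroup. Fix $t\leq T$. For $p\leq t$ let $H_p(x)$ be the likelihood of $y_p,\dots,y_t$ given that the state at time $p$ is $x$, scaled to have maximum one. Let $Q_p(x,\cdot)$ be the distribution of the state at time $t$ given these observations and this state. Define
\[
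a_0=c,\qquad a_{l+1}=c+\frac{\rho^2a_l}{1+\sigma^2a_l},\qquad r_l=\frac{\rho}{1+\sigma^2a_l},\qquad\rho_l=r_0\cdots r_{l-1},
\]
with $\rho_0=1$. Completing squares, we obtain by backward induction that, with $l=t-p$,
\[
H_p(x)\propto e^{-a_lx^2/2+b_px},\qquad b_t=cy_t,\qquad b_{p-1}=cy_{p-1}+r_lb_p.
\]
In addition, for $l\geq1$ the distribution $Q_p(x,\cdot)$ is Gaussian. Its mean is $\rho_lx$ plus a constant, and its variance does not depend on $x$ and is at least $\sigma^2/(1+c\sigma^2)$.

The sequence $a_l$ increases to a finite limit $a$, and the fixed point equation gives $\rho^2<1+\sigma^2a$. So $|r_l|$ decreases to a limit smaller than one, and $\sum_l|\rho_l|<\infty$. Since a product of $j$ consecutive factors $|r_l|$ is at most $|\rho_j|$, we also have $|b_p|\leq C$. By Proposition \ref{prop:kalman} there is thus an $\iota>0$, depending only on the model, such that $\eta_{p,y}(H_p)\geq2\iota$.

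Let $f$ be the indicator function of a half-line and $f_p=Q_pf-Q_pf(0)$. For $l\geq1$ we have $|f_p'|\leq C|\rho_l|$ and $|f_p(x)|\leq C|\rho_lx|$. It follows that
\[
V(H_pf_p)+\|H_pf_p\|_\infty\leq C|\rho_l|,
\]
and this is also true for $l=0$. Let $\Theta_p(\mu)=\mu(H_p\,Q_pf)/\mu(H_p)$. Then
\[
\Theta_p(\mu_p)-\Theta_p(\nu_p)=\frac{(\mu_p-\nu_p)(H_pf_p)}{\mu_p(H_p)}-\frac{\nu_p(H_pf_p)\,(\mu_p-\nu_p)(H_p)}{\mu_p(H_p)\,\nu_p(H_p)}.
\]
We have $\Theta_t(\mu_t)=\hat\mu_t(f)$, $\Theta_1(\nu_1)=\hat\eta_{t,y}(f)$ and $\Theta_p(\nu_p)=\Theta_{p-1}(\mu_{p-1})$. Summing over $p$ and using \eqref{eq:koksma}, we find a constant $A$, depending only on the model, such that
\begin{equation}\label{eq:boot}
\min_{p\leq t}\min\{\mu_p(H_p),\nu_p(H_p)\}\geq\iota\implies\|\hat\mu_t-\hat\eta_{t,y}\|\leq A\Delta.
\end{equation}

Assume that $2(A+1)\Delta\leq\iota$ and that $\|\hat\mu_p-\hat\eta_{p,y}\|\leq A\Delta$ for all $p<t$. By \eqref{eq:koksma} the kernel $M$ does not increase Kolmogorov distances. Hence $\|\nu_p-\eta_{p,y}\|\leq A\Delta$ and $\|\mu_p-\eta_{p,y}\|\leq(A+1)\Delta$ for all $p\leq t$. As $V(H_p)=2$, the condition in \eqref{eq:boot} holds, and the result follows by induction on $t$. If $2(A+1)\Delta>\iota$, the result is trivial for $C_0\geq2(A+1)/\iota$.
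\end{proof}

\subsection{Proof of Lemma \ref{lem:labels}}\label{sub:labels}

\begin{proof}
We use a first moment argument familiar from the study of longest common subsequences \citep{chvatal}. A \emph{chain} of length $\ell$ is a pair of sequences $i_1<\dots<i_\ell$ and $j_1<\dots<j_\ell$ such that $i_s\neq j_s$ and $|X^{i_s}-X'^{j_s}|<\delta$ for all $s$.

Fix two increasing sequences with $i_s\neq j_s$ for all $s$, and reveal the independent pairs $(X^n,X'^n)$ in increasing order of $n$. The $s$th condition is decided at the index $\max(i_s,j_s)$, and these indices are strictly increasing in $s$. At that moment one of the two variables is known, and the other has a density bounded by $1/(\sigma\sqrt{2\pi})$. The two sequences therefore form a chain with probability at most $(\delta/\sigma)^\ell$. Let $A=\max\{1,(e^3/\sigma)^{1/2}\}$ and $\ell=\lceil A\sqrt\delta N\rceil$. A chain of length $\ell$ exists with probability at most
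\[
\binom N\ell^2\Big(\frac\delta\sigma\Big)^\ell\leq\Big(\frac{e^2N^2\delta}{\sigma\ell^2}\Big)^\ell\leq e^{-\ell}\leq e^{-\sqrt\delta N}.
\]

Suppose that there is no such chain and that $X$ and $X'$ are regular. Write $I_i=I_i(X,z)$ and $I_j'=I_j(X',z')$, and let
\[
\mathcal P=\big\{(i,j):\ i\neq j,\ I_i\cap I_j'\neq\emptyset,\ |X^i-X'^j|<\delta\big\}.
\]
Take a maximal subset of $\mathcal P$ in which no two pairs have the same first coordinate or the same second coordinate. Both families of intervals are ordered from left to right, so this subset is a chain, and it has at most $A\sqrt\delta N$ elements. Every pair in $\mathcal P$ shares its first or its second coordinate with one of them. By \eqref{eq:regprop}, the union of the sets $I_i\cap I_j'$ over $(i,j)\in\mathcal P$ thus has measure at most $2A\sqrt\delta/g$. Using the last bound in \eqref{eq:regprop}, the set which appears in the definition of $\delta$-separation has measure at least
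\[
d(X,z;X',z')-2(A+e^{c/2})\sqrt\delta/g.
\]
The lemma follows with $C_1=1+2(A+e^{c/2})/g$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:amplify}}

\begin{proof}
Write $d=d(X,z;X',z')$, $S_j=S_j(X,z)$ and $S_j'=S_j(X',z')$, and similarly for $\Gamma_j$ and $I_j$. By Lemma \ref{lem:labels} applied with $\delta_0$, it is enough to bound the probability that $X$ and $X'$ are regular and $d<1/2$.

On this event, by \eqref{eq:regprop}, we have $I_j\cap I_j'\neq\emptyset$ for more than $gN/2$ indices $j$. For each of them $|\Gamma_j-\Gamma_j'|\leq1/(gN)$, and hence $|S_j-(S_N/S_N')S_j'|\leq1/g$. Rounding $S_N/S_N'$ down to a multiple of $1/N$, we obtain a number $\theta\in[0,1/g]$ such that
\begin{equation}\label{eq:visits}
\#\big\{j\leq N:\ |S_j-\theta S_j'|\leq1+1/g\big\}>gN/2.
\end{equation}
There are at most $CN$ possible values of $\theta$. It therefore suffices to show that, for a fixed $\theta\in[0,1/g]$, the event \eqref{eq:visits} has probability at most $C\exp(-\delta^\alpha N/C)$.

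The process $S_j-\theta S_j'$ is a random walk with i.i.d.\ increments bounded by $1/g$. We claim that their variance $v$ satisfies
\begin{equation}\label{eq:var}
v\geq\delta^\alpha/C
\end{equation}
for a constant $\alpha\geq1$. Let $R$ and $R'$ be the generating maps, and condition on $U^1=u$, with $u$ in the set of measure at least $\delta$ given by the separation. The first increment is then $f(\sigma\xi^1)$, where
\[
f(s)=G(w+s)-\theta G(w'+s),\qquad w=\rho R(u)-z,\qquad w'=\rho R'(u)-z'.
\]
Here $|w-w'|\geq|\rho|\delta/2$ and $|w|,|w'|\leq C\sqrt{\log(e/\delta)}$. We can write $f(s)=G(w+s)(1-\theta e^{\ell(s)})$ with $\ell$ affine of slope $c(w-w')$. If $\theta>0$, one of the intervals $[-2,-1]$ and $[1,2]$ is at distance at least one from the zero of $\ell+\log\theta$. On that interval
\[
|1-\theta e^{\ell(s)}|\geq1-e^{-c|w-w'|}\geq\delta/C,
\]
and the same bound is obvious if $\theta=0$. Hence $|f|\geq2\beta$ on this interval, with $\beta=\delta^C/C$. On the other hand, $|f(s)|\leq\beta$ for $s\geq C\sqrt{\log(e/\delta)}$. The variable $\sigma\xi^1$ falls in each of these two regions with probability at least $\delta^C/C$, so that $\Var(f(\sigma\xi^1))\geq\delta^C/C$. Integrating over $u$ proves \eqref{eq:var}.

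By \eqref{eq:BE}, from any starting point the expected number of visits of the walk to $[-1-1/g,1+1/g]$ during the next $m$ steps is at most
\[
\sum_{i=1}^m\frac{C}{\sqrt{iv}}\leq C\sqrt{m/v}.
\]
This is at most $gm/8$ if $m=\lceil C/v\rceil$ with $C$ large enough. We may assume that $m\leq N$, since otherwise the required bound is trivial. Cover $\{1,\dots,N\}$ by $n\leq2N/m$ consecutive blocks of length $m$, extending the walk if necessary. The numbers of visits in the blocks lie in $[0,m]$, and their conditional expectations given the preceding blocks sum to at most $gN/4$. By Azuma's inequality, the probability of \eqref{eq:visits} is at most
\[
\exp\Big(-\frac{(gN/4)^2}{2nm^2}\Big)\leq e^{-Nv/C},
\]
and we conclude with \eqref{eq:var}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:branch}}

\begin{proof}
We assume that $N$ is large, and recall that $\epsilon\leq N^{-5/4}$.

\emph{Step 1: the speed of the thresholds.} Let $B_j=B_j(X,0)$ and
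\[
J=\big\{j<N:\ X^j\in[0,1],\ X^{j+1}\in[2,3]\big\}.
\]
We show that, with probability at least $1/2$,
\begin{equation}\label{eq:speed}
X\text{ is regular},\qquad\sum_{j=1}^N|B_j|\leq CN^{3/2},\qquad\sum_{j\in J}|B_j|\geq N^{3/2}/C.
\end{equation}
By \eqref{eq:tightreg}, the event $\Omega_0$ that $X$ is regular has probability tending to one. The $X^n$ are i.i.d.\ and, by tightness, their density is at least $1/C$ on $[0,3]$. Hoeffding's inequality, applied to the odd indices, gives a constant $\beta>0$ such that $|J|\geq\beta N$ with probability tending to one.

Let $\bar x=\E[X^1G(X^1)]/\E[G(X^1)]$ and $\chi_n=G(X^n)(X^n-\bar x)$. These variables are i.i.d., centred and bounded by $C$, and their variance is at least $1/C$. Omitting the argument $(X,0)$, we have
\[
B_j=\sum_{n\leq j}\chi_n-\Gamma_j\sum_{n\leq N}\chi_n,\qquad\text{and we let}\qquad\tilde B_j=\sum_{n\leq j}\chi_n-\frac jN\sum_{n\leq N}\chi_n.
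\]
On $\Omega_0$ we have $|\Gamma_j-j/N|\leq|S_j-(j/N)S_N|/(gN)$, and $S_j-(j/N)S_N$ is centred with variance at most $N$. By the Cauchy--Schwarz inequality, $\E[|B_j-\tilde B_j|;\Omega_0]\leq C$. In particular $\E[|B_j|;\Omega_0]\leq C\sqrt N$, so by Markov's inequality the second condition in \eqref{eq:speed} fails on $\Omega_0$ with probability at most $1/8$, for $C$ large enough.

Next, $\tilde B_j$ is a sum of bounded independent variables, with variance at least $j(N-j)/(CN)$. By \eqref{eq:BE} and Markov's inequality, for any $\theta>0$,
\[
\sum_{j<N}\P\big(|B_j|\leq\theta\sqrt N,\ \Omega_0\big)\leq C\sum_{j<N}\bigg(\frac{(\theta\sqrt N+1)\sqrt N}{\sqrt{j(N-j)}}+\frac1{\theta\sqrt N}\bigg)\leq C\theta N+C(1+1/\theta)\sqrt N.
\]
If $\theta$ is a small enough constant, the probability that $\Omega_0$ holds and that more than $\beta N/2$ indices $j<N$ satisfy $|B_j|\leq\theta\sqrt N$ is thus at most $1/8$. This proves \eqref{eq:speed}. From now on we condition on a vector $X$ satisfying \eqref{eq:speed}, and $(U^n,\xi^n)_{n=1}^N$ denotes the new list.

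\emph{Step 2: the region swept by the thresholds.} Write $\Gamma_j(z)=\Gamma_j(X,z)$. By \eqref{eq:deriv} and \eqref{eq:regprop},
\begin{equation}\label{eq:taylor}
\Big|\partial_z\Gamma_j(z)-\frac{cB_j}{S_N(X,0)}\Big|\leq C\epsilon,\qquad\forall z\in[0,\epsilon].
\end{equation}
For $l=1,\dots,N$ let $\Sigma_l=\bigcup_j\Gamma_j([(l-1)\epsilon/N,l\epsilon/N])$, and let $\Sigma=\bigcup_l\Sigma_l$. By \eqref{eq:speed} and \eqref{eq:taylor} we have $\sum_j|\partial_z\Gamma_j(z)|\leq C\sqrt N$, so that
\begin{equation}\label{eq:swept}
\lambda(\Sigma_l)\leq Ck/N^2,\qquad\lambda(\Sigma)\leq Ck/N.
\end{equation}
The particle $X_z^n$ is the same for $z=(l-1)\epsilon/N$ and for $z=l\epsilon/N$ unless $U^n\in\Sigma_l$.

For $j\in J$ the intervals $I_j(X,z)$ and $I_{j+1}(X,z)$ have length at least $1/(CN)$, while $\Gamma_j$ moves by at most $C\epsilon=o(1/N)$. Hence, for $u$ strictly between $\Gamma_j(0)$ and $\Gamma_j(\epsilon)$, one of the maps $R[X,0]$ and $R[X,\epsilon]$ selects the label $j$ and the other selects $j+1$. These sets of values of $u$ are disjoint for distinct $j\in J$. By \eqref{eq:speed} and \eqref{eq:taylor}, their total length is at least
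\[
\sum_{j\in J}\Big(\frac{c\epsilon|B_j|}{N}-C\epsilon^2\Big)\geq\frac{k}{CN}.
\]
Since $\rho\neq0$, we have $\E[\{G(\rho w+\sigma\xi^1)-G(\rho w'+\sigma\xi^1)\}^2]\geq1/C$ for all $w\in[0,1]$ and $w'\in[2,3]$. The i.i.d.\ variables $\zeta_n=G(X_\epsilon^n)-G(X_0^n)$ therefore satisfy
\begin{equation}\label{eq:zeta}
|\zeta_n|\leq1,\qquad\E[\zeta_n^2]\geq\frac k{CN},\qquad\P(\zeta_n\neq0)\leq\frac{Ck}N.
\end{equation}

\emph{Step 3: three events.} Let $n_0=\lfloor N/(A\bar k)\rfloor$, where the constant $A\geq2$ is so large that $n_0\lambda(\Sigma)\leq1/4$. Let $\Omega_1$ be the event that $U^n\notin\Sigma$ for all $n\leq n_0$ and that $S_{n_0}(X_0,0)\geq n_0/C$. The last bound in \eqref{eq:regprop} implies that $\E[G(X_0^n)]\geq1/C$. Since $n_0\to\infty$, we have $\P(\Omega_1)\geq1/2$ if the constant in the definition of $\Omega_1$ is large enough.

Let $D=\sum_{n>n_0}\zeta_n$ and $v=\E[D^2]$. By \eqref{eq:zeta},
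\[
v\geq(N-n_0)\E[\zeta_1^2]\geq k/C,\qquad p_0:=\P(D\neq0)\leq C\min(1,k).
\]
Expanding the fourth moment of $D-\E[D]$ gives $\E[D^4]\leq C(v^2+v)$. Let $\Omega_2=\{D^2\geq v/(2p_0)\}$. Then $\E[D^2;\Omega_2]\geq v/2$, and by the Cauchy--Schwarz inequality
\[
\P(\Omega_2)\geq\frac{v^2}{4\E[D^4]}\geq\frac{\min(1,k)}{C}.
\]
The event $\Omega_2$ is independent of $\Omega_1$, and on it $|D|\geq\sqrt{\bar k}/C$.

Finally, let $\Omega_3$ be the event that no set $\Sigma_l$ contains two of the points $U^n$. By \eqref{eq:swept}, its complement has probability at most $Ck^2/N\leq C\min(1,k)N^{-1/2}$. Hence $\P(\Omega_1\cap\Omega_2\cap\Omega_3)\geq\min(1,k)/C$, and we now work on this intersection.

\emph{Step 4: the choice of $\setZ'$.} The function $z\mapsto S_N(X_z,0)$ changes by at most one between consecutive points of $\setZ$, and by $D$ between $0$ and $\epsilon$. If $|D|<4$ then $k\leq C$, so that $m_k=2$ for $C_2$ large enough, and we take $\setZ'=\{0,\epsilon\}$. If $|D|\geq4$, the function takes a value in every closed interval of length one lying between its two end values. Using every other such interval, we find at least $\max\{2,|D|/4\}$ points of $\setZ$ whose values are at distance at least one from each other. For $C_2$ large enough we can choose $m_k$ of them to form $\setZ'$. In both cases,
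\begin{equation}\label{eq:gap}
|S_N(X_z,0)-S_N(X_{z'},0)|\geq1/C\qquad\text{for all distinct }z,z'\in\setZ'.
\end{equation}

Fix two such points. Write $S_j,\Gamma_j,I_j$ for the quantities associated with $(X_z,0)$, add primes for those associated with $(X_{z'},0)$, and let $w_j=G(X_z^j)$. If $I_j$ and $I_j'$ are disjoint then $\lambda(I_j\triangle I_j')\geq w_j/N$, and otherwise $\lambda(I_j\triangle I_j')\geq|\Gamma_j-\Gamma_j'|$. For $j\leq n_0$ we have $S_j=S_j'$ on $\Omega_1$, so \eqref{eq:gap} gives $|\Gamma_j-\Gamma_j'|\geq S_j/(CN^2)$. Since $w_j\leq1$ and $S_j\leq N$, it follows that
\[
2d(X_z,0;X_{z'},0)=\sum_{j=1}^N\lambda(I_j\triangle I_j')\geq\sum_{j=1}^{n_0}\frac{w_jS_j}{CN^2}\geq\frac{S_{n_0}^2}{2CN^2}\geq\frac1{C\bar k^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:sudakov}}\label{sub:sudakov}

\begin{proof}
The variance of $\phi(\rho v+\sigma\xi^1)-\phi(\rho v'+\sigma\xi^1)$ is a continuous function of $(v,v')$. It is positive when $v\neq v'$. Indeed, if this difference were almost surely constant then the constant would be zero, because $\phi$ vanishes at infinity, and $\phi$ would be periodic almost everywhere, which it is not. The variance is therefore bounded away from zero on the compact set where $|v-v'|\geq\delta_0$ and $G(v),G(v')\geq\delta_0$. Conditioning on $U^1$, we obtain a constant $v_0>0$ such that
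\[
\Var\big(\phi(X_l^1)-\phi(X_{l'}^1)\big)\geq v_0,\qquad\forall l\neq l'.
\]

Let $(\tilde X_l)_{l\leq K}$ be an independent copy of $(X_l)_{l\leq K}$, and let $w_l^n=\phi(X_l^n)-\phi(\tilde X_l^n)$. Then $|w_l^n|\leq2$ and $\E[(w_l^n-w_{l'}^n)^2]\geq2v_0$. By Hoeffding's inequality, we have $\|w_l-w_{l'}\|_2^2\geq v_0N$ for all $l\neq l'$ with probability at least $1-K^2e^{-N/C}$. This is at least $1/2$ if $C_3$ is large enough.

Let $Z=\max_l|\sum_n\phi(X_l^n)|$. The vectors $(w_l^n)_{l\leq K}$, $n=1,\dots,N$, are independent and symmetric, so their joint distribution is unchanged if they are multiplied by independent random signs $e_n$. We apply \eqref{eq:sudakov} conditionally on the $w_l$, noting that the conditional expectation is always non-negative, and obtain
\[
2\E[Z]\geq\E\Big[\max_{l\leq K}\sum_{n=1}^Ne_nw_l^n\Big]\geq\frac1C\min\big\{\sqrt{N\log K},N\big\}\geq\frac{\sqrt{N\log K}}{C}.
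\]
Changing one pair $(U^n,\xi^n)$ changes $Z$ by at most $2$. By McDiarmid's inequality,
\[
\P\big(Z\leq\E[Z]/2\big)\leq\exp\Big(-\frac{\E[Z]^2}{8N}\Big)\leq K^{-1/C}.\qedhere
\]
\end{proof}

\end{document}
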